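\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{asu}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\tp}{\widetilde{\phi}}

\begin{document}
\title{Debiased Inference for Dynamic Nonlinear Panels with\\ Proportionally Many Heterogeneous Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many coefficients of a dynamic nonlinear panel model can carry both individual and time fixed effects before their averages can no longer be estimated at rate $\sqrt{NT}$. For probit and logit models, the answer is of order $\min(N,T)$. We construct an estimator of the average slope that is $\sqrt{NT}$-consistent and asymptotically normal with mean zero when the number $K$ of such coefficients is at most a small constant times $\min(N,T)$. The number of incidental parameters is then allowed to be proportional to the sample size. The estimator runs in polynomial time, gives conservative confidence intervals, and also covers the Poisson model. We assume coefficient vectors of bounded norm, well-conditioned sub-Gaussian regressors, independence across individuals, geometric mixing over time, and polynomially related $N$ and $T$. The regressor distribution is unknown and may differ in every cell of the panel. Conversely, in probit and logit models no estimator attains the rate $\sqrt{NT}$ uniformly when $K/\min(N,T)\to\infty$.

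\medskip\noindent\textbf{Keywords:} incidental parameter problem; heterogeneous slopes; higher-order bias correction; many regressors

\noindent\textbf{JEL Classification:} C23, C55
\end{abstract}

\section{Introduction}

Individuals differ in how they respond to covariates, and their responses change over time. Leng, Mao, and Sun (2023) capture both features in a dynamic nonlinear panel model. The $K\times1$ coefficient vector of individual $i$ in period $t$ is $\theta_0+\alpha_i^0+\gamma_t^0$, the two sets of effects may be correlated with the regressors, and the object of interest is the average slope $\theta_0$. They remove the leading incidental parameter bias when $K$ is fixed and $N$ and $T$ grow at the same rate. They leave higher-order corrections and average partial effects as open problems.

Heterogeneity of this kind is expensive. Each coefficient brings $N+T-1$ free parameters. In their study of labor force participation, three coefficients with $N=86$ and $T=10$ give $285$ parameters for $860$ binary observations. An approximation in which the number of parameters per observation tends to zero leaves out the main difficulty of such a specification. This raises a basic question: \emph{how many dimensions of heterogeneity can a panel support?}

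We determine the order of this number for probit and logit models with bounded coefficient vectors, well-conditioned sub-Gaussian regressors, and geometrically mixing data. Write $m:=\min(N,T)$, and let $\max(N,T)$ be polynomial in $m$. Inference on $\theta_0$ at rate $\sqrt{NT}$ is possible when $K\le\kappa m$ for a constant $\kappa>0$, and impossible when $K/m\to\infty$. When $K$ is proportional to $m$, the number of observations per incidental parameter stays bounded.

\emph{Literature Review.} First-order corrections for nonlinear panels are developed by Hahn and Newey (2004) for individual effects, and by Fern\'andez-Val and Weidner (2016) and Yan et al.\ (2026) for two-way effects. Keane and Neal (2020) and Lu and Su (2023) study linear models with two-way slopes. Higher-order methods include the jackknife of Dhaene and Jochmans (2015), the orthogonal moments of Bonhomme, Jochmans, and Weidner (2024) and Bonhomme, Jochmans, Newey, and Weidner (2026), and the operator inversion of Beyhum et al.\ (2026). Apart from special models, these methods eliminate the bias as the number of observations per effect diverges.

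A proportional number of nuisance parameters is well understood in linear regression; see Cattaneo, Jansson, and Newey (2018) and Kline, Saggio, and S{\o}lvsten (2020). For logistic regression, Sur and Cand\`es (2019) and subsequent work, such as Sterzinger (2026), describe the proportional regime by exploiting Gaussian regressors. For general designs with $n$ i.i.d.\ observations and $p$ parameters, Lin et al.\ (2024) justify the jackknife for Z-estimators when $p^{3/2}/n\to0$, up to logarithms. Chang and Kuchibhotla (2026) reach $p\log^2n=o(n)$ for precision matrices and linear projections.

These results concern the rate $\sqrt n$ in a single regression. Applied to one individual, they control the bias to order $o(T^{-1/2})$, whereas the average slope requires $o((NT)^{-1/2})$. We know of no earlier $\sqrt{NT}$ inference for nonlinear models with two-way slopes when $K$ is proportional to $m$.

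\emph{This paper.} Our estimator expands the solution of the moment equations to an order proportional to $\log m$. It then deletes every term that uses the same slice of the data twice. This makes the bias smaller than any prescribed power of $m$. The main task is to show that so many correction terms do not inflate the variance. We bound their variance by that of the same expansion in an artificial panel with complex Gaussian noise. We then prove that the artificial panel is stable when $K/m$ is a small constant.

Theorem \ref{thm:main} gives asymptotic normality, and Corollary \ref{cor:ci} gives confidence intervals. Theorem \ref{thm:lower} is the lower bound. Theorem \ref{thm:ape} gives the rate $\sqrt{NT}$ for average partial effects in the probit and Poisson models.

Section \ref{sec:model} describes the model and the bias. Section \ref{sec:theory} presents the estimator and the main results, and Section \ref{sec:final} discusses their limits. The appendix contains primitive conditions, the sources of our techniques, all proofs, and the result on partial effects.

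\emph{Notation.} A prime denotes transposition without conjugation. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm. Positive constants $c$ and $C$ may change from line to line and never depend on $(N,T,K)$.

\section{Bias with Many Heterogeneous Parameters}\label{sec:model}

\subsection{Model and Moment Conditions}

We observe $w_{it}=(Y_{it},X_{it}')'$ for $i\le N$ and $t\le T$. The vector $X_{it}\in\mathbb R^K$ may include a constant, lagged outcomes, and other predetermined variables. Its coefficient is
\[
\beta_{it}=\theta_0+\alpha_i^0+\gamma_t^0,\qquad \sum_i\alpha_i^0=\sum_t\gamma_t^0=0 .
\]
All probabilities are conditional on the effects. The distribution of $X_{it}$ is unknown and may depend on $i$, $t$, and all the effects.

Let $\psi(w,b)$ be a known $K\times1$ moment function. Write $\psi_{it}(b):=\psi(w_{it},b)$ and $\bar\psi_{it}(b):=\E\psi_{it}(b)$, and suppose that $\bar\psi_{it}(\beta_{it})=0$. Our leading examples are
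\begin{equation}\label{eq:examples}
\psi(w,b)=\begin{cases}
x\{y-\Phi(x'b)\}&\text{(probit)},\\
x\{ye^{-x'b/2}-(1-y)e^{x'b/2}\}&\text{(logit)},\\
x\{y-e^{x'b}\}&\text{(Poisson)}.
\end{cases}
\end{equation}
Each is an entire function of $b$. The logit score has complex poles, so we use instead the moment generated by the exponential loss of Friedman, Hastie, and Tibshirani (2000).

\subsection{Incidental Parameter Problem}

Consider first a Gaussian linear model with strictly exogenous regressors, error variance $\sigma^2$, and a design of full rank. The maximum likelihood estimator of $\sigma^2$ has mean
\[
\sigma^2\Big\{1-\frac{K(N+T-1)}{NT}\Big\}.
\]
The usual bias terms of orders $1/T$ and $1/N$ are thus multiplied by $K$. In nonlinear models the slopes are affected too. With Gaussian regressors and $K/T$ tending to a positive constant, the logit estimator for one individual is inflated by a factor larger than one (Sur and Cand\`es, 2019). Averaging over individuals does not remove this factor.

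Heuristically, a correction of order $k$ leaves a bias of order $(K/m)^{k+1}$. If $K/m$ does not vanish, the order must grow like $\log m$ to bring this below $(NT)^{-1/2}$. However, term-by-term bounds on the variance of a correction of order $k$ contain a factor like $k!\,(K/m)^k$, which explodes at such orders. We therefore analyze the terms together.

\section{Bias Correction and Asymptotic Theory}\label{sec:theory}

The estimator uses a step size $\mu>0$, fixed integers $G$ and $J$, and
\[
\ell:=\lceil\log^2m\rceil,\qquad D:=\lceil C_D\log m\rceil,\qquad M:=C_MD,
\]
where $C_D$ and the integer $C_M$ are constants. It is computed in three steps.

\emph{Step 1: dividing the sample.} Cut the longer side of the panel into consecutive pieces, so that the resulting \emph{tiles} have both sides between $m$ and $3m$. Cuts in time are placed at multiples of $\ell$. Discard cell $(i,t)$ if $\lceil t/\ell\rceil\equiv i\pmod 3$. A maximal run of retained cells of one individual is a \emph{cluster}. Discard also any cluster that meets two tiles. Clusters have at most $2\ell$ cells, and those of the same individual are at least $\ell$ periods apart.

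Give each cluster an independent random label. Each \emph{pilot label} $j\in\{1,\dots,J\}$ has probability $1/(2J)$. Each \emph{main label} $(g,j)$, with $g\le G$ and $j\le M$, has probability $1/(2GM)$. For a label $\fa$ and a cell $s$, let $\omega_s^\fa$ be the indicator that $s$ carries $\fa$, divided by the probability of $\fa$.

Now fix a tile with $n_1$ individuals and $n_2$ periods. Call each of them a \emph{vertex}, and write $s\ni v$ if cell $s$ of the tile lies in the row or column $v$. An \emph{array} $\phi=(\phi_v)$ assigns a $K$-vector to each vertex. For $s=(i,t)$, put $\phi_s:=\phi_i+\phi_t$. Let $\Pi$ be the orthogonal projection onto the arrays that equal some vector $x$ at all individuals and $-x$ at all periods. Define
\[
\Psi^\fa(\phi)_v:=\frac1m\sum_{s\ni v}\omega_s^\fa\,\psi_s(\phi_s),\qquad
\theta(\phi):=\frac1{n_1}\sum_i\phi_i+\frac1{n_2}\sum_t\phi_t .
\]

\emph{Step 2: the pilot.} Starting from $\tp^{\,0}=0$, compute
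\[
\tp^{\,j}=\operatorname{Proj}\big\{\tp^{\,j-1}-\mu\Pi\tp^{\,j-1}+\mu\Psi^j(\tp^{\,j-1})\big\},\qquad j=1,\dots,J,
\]
and set $\tp:=\tp^{\,J}$. Here $\operatorname{Proj}$ projects the vector at each vertex onto the ball of radius $2R$, where $R$ is the bound in Assumption \ref{asu} below. The pilot need not be consistent.

\emph{Step 3: the correction.} For each $g\le G$, consider the equation
\begin{equation}\label{eq:fixed}
\phi=\tp+\lambda\Big\{\phi-\tp-\mu\Pi\phi+\frac\mu M\sum_{j=1}^Mz_j\Psi^{g,j}(\phi)\Big\}.
\end{equation}
At $\lambda=z_1=\dots=z_M=1$, these are the normalized moment equations of group $g$. Equation \eqref{eq:fixed} has a unique solution as a formal power series in $\lambda$, and its coefficients are polynomials in $z$. Take the terms of $\theta(\phi)$ up to order $\lambda^D$. \emph{Delete every monomial in which some $z_j$ has exponent two or more}, and then set $\lambda$ and all $z_j$ to one.

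Average the result over tiles, with weights proportional to $n_1n_2$, to obtain $\widehat\theta^{(g)}$. The estimator is $\widehat\theta:=G^{-1}\sum_g\widehat\theta^{(g)}$.

\begin{remark}[computation]
Step 3 amounts to iterating \eqref{eq:fixed} $D$ times under the rules $z_j^2=0$ and $\lambda^{D+1}=0$. These rules define an algebra of dimension $2^M(D+1)=m^{O(1)}$. For the models in \eqref{eq:examples}, each cell contributes only $D+1$ Taylor coefficients of a scalar function. The number of arithmetic operations is therefore polynomial in $NT$, although the exponent may be large.
\end{remark}

\begin{asu}\label{asu}
There are constants $A,B>1$, $R>0$, and $r\in(0,1]$ such that the following hold, with $q:=2A+4$.
\begin{enumerate}
\item[(i)] $m\to\infty$ and $\max(N,T)\le m^A$.
\item[(ii)] $|\beta_{it}|\le R$ and $\bar\psi_{it}(\beta_{it})=0$.
\item[(iii)] Let $\mathcal U\subset\mathbb C^K$ be the open $r$-neighborhood of $\{b\in\mathbb R^K:|b|\le4R\}$. The function $\psi(w,\cdot)$ is holomorphic on $\mathcal U$ and real at real points. Moreover, $\|x'\psi_{it}(b)\|_{L^q}\le B|x|$ for all $x\in\mathbb C^K$ and $b\in\mathcal U$.
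\item[(iv)] The matrix $H_{it}(b):=-\partial_{b'}\bar\psi_{it}(b)$ satisfies $x'H_{it}(b)x\ge|x|^2/B$ for all real $x$ and all real $b$ with $|b|\le4R$.
\item[(v)] The sequences $(w_{it})_t$ are independent across $i$. Each is absolutely regular, with coefficient at most $m^Ae^{-k/B}$ at lag $k$. For all square-integrable functions $f_t$,
\[
\Var\Big\{\sum_tf_t(w_{it})\Big\}\le B\sum_t\Var f_t(w_{it}).
\]
\item[(vi)] $\Var\{\sum_tx_t'\psi_{it}(\beta_{it})\}\ge B^{-1}\sum_t|x_t|^2$ for all real vectors $x_t$.
\end{enumerate}
\end{asu}

Lemma \ref{lem:primitive} in the appendix verifies (ii)--(iv) and (vi) for the three models in \eqref{eq:examples}. It also verifies (v) for a class of dynamic binary models.

\begin{theorem}\label{thm:main}
Fix $G\ge1$. There are $\kappa>0$, $C<\infty$, and tuning constants $(\mu,J,C_D,C_M)$, depending only on $(A,B,R,r,G)$, with the following property. Suppose that Assumption \ref{asu} holds and that
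\[
K\le\kappa\min(N,T).
\]
For any sequence of non-random unit vectors $a\in\mathbb R^K$, there are random variables $\sigma_1,\dots,\sigma_G\in[1/C,C]$ such that
\[
\Big(\sqrt{NT}\,a'(\widehat\theta^{(g)}-\theta_0)/\sigma_g\Big)_{g\le G}\xrightarrow{\ d\ }\mathcal N(0,I_G),
\]
asymptotically independently of $(\sigma_g)_{g\le G}$. In particular, with $\sigma^2:=G^{-2}\sum_g\sigma_g^2$,
\[
\sqrt{NT}\,a'(\widehat\theta-\theta_0)/\sigma\xrightarrow{\ d\ }\mathcal N(0,1).
\]
\end{theorem}

The theorem holds along every sequence of models satisfying its conditions, so the approximation is uniform over them. When $K/m$ does not vanish, nonlinear terms may contribute to $\sigma_g$. The method of Ibragimov and M\"uller (2010) avoids estimating them.

\begin{corollary}\label{cor:ci}
Under the conditions of Theorem \ref{thm:main} with $G\ge2$, let
\[
\widehat{\rm se}^{\,2}:=\frac1{G(G-1)}\sum_g\{a'(\widehat\theta^{(g)}-\widehat\theta)\}^2,
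\]
and let $t^*$ be the $0.975$ quantile of Student's distribution with $G-1$ degrees of freedom. The interval $a'\widehat\theta\pm t^*\widehat{\rm se}$ covers $a'\theta_0$ with probability at least $0.95-o(1)$. Its length is $O_\PP(1/\sqrt{NT})$.
\end{corollary}

The order of $K$ in Theorem \ref{thm:main} cannot be improved. Consider the regressor condition
\begin{equation}\label{eq:design}
\E\exp\{(x'X_{it})^2/B_0\}\le2,\qquad \E(x'X_{it})^2\ge1/B_0\qquad\text{for all unit }x\in\mathbb R^K .
\end{equation}
Let $\mathcal P$ be the class of probit models, or the class of logit models, with independent cells, $|\beta_{it}|\le1$, and \eqref{eq:design} with $B_0=4$. By Lemma \ref{lem:primitive}, Theorem \ref{thm:main} applies to this class.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $N,T$, all $K\ge2$, and every estimator $\check\theta_1$ of the first coordinate of $\theta_0$,
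\[
\sup_{\PP\in\mathcal P}\PP\bigg(|\check\theta_1-\theta_{0,1}|\ge c\min\Big\{1,\sqrt{\frac{K}{m\,NT}}\Big\}\bigg)\ge\frac14 .
\]
Hence no estimator is uniformly $\sqrt{NT}$-consistent over $\mathcal P$ if $m\to\infty$ and $K/m\to\infty$.
\end{theorem}

\section{Final Remarks}\label{sec:final}

Under Assumption \ref{asu}, a bounded number of observations per incidental parameter does not by itself prevent $\sqrt{NT}$ inference in a nonlinear panel. For probit and logit models, Theorems \ref{thm:main} and \ref{thm:lower} locate the boundary at $K$ of order $\min(N,T)$.

The results have several limits. The constant $\kappa$ delivered by the proof is small, and we do not determine its best value. The tuning constants depend on the bounds in Assumption \ref{asu} and are not chosen from the data. The estimator discards a fixed share of the sample, and we make no claim about efficiency or finite-sample performance. Finally, our analyticity and mixing conditions are stronger than the conditions that Leng, Mao, and Sun (2023) use for fixed $K$.

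\appendix
\section*{Appendix}

\section{Technical Details}

\paragraph{Motivating Assumption \ref{asu}.}
Part (ii) keeps the variance of the index bounded as $K$ grows. It does not impose sparsity. Parts (iii) and (iv) say that every linear combination of the regressors has light tails and genuine variation. They exclude rare dummies, through which one could embed a fixed-$T$ panel in the model. The variance inequality in (v) holds when maximal correlations are summable. Part (vi) only keeps the limiting variance away from zero.

\begin{lemma}\label{lem:primitive}
Suppose that, given $X_{it}$ and $(w_{i\tau})_{\tau<t}$, the outcome $Y_{it}$ follows the probit, logit, or Poisson model with index $X_{it}'\beta_{it}$. If $|\beta_{it}|\le R$ and \eqref{eq:design} holds, then \eqref{eq:examples} satisfies parts (ii)--(iv) and (vi) of Assumption \ref{asu}, with $B$ and $r$ depending only on $(A,B_0,R)$.

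In the binary models, part (v) also holds if
\[
Y_{it}=1\{X_{it}'\beta_{it}+\varepsilon_{it}>0\},\qquad X_{it}=h_{it}(Y_{i,t-1},Z_{it}),
\]
where all $Y_{i0}$, $Z_{it}$, and $\varepsilon_{it}$ are mutually independent, and $h_{it}(0,Z_{it})$ and $h_{it}(1,Z_{it})$ satisfy the first bound in \eqref{eq:design}.
\end{lemma}

\begin{proof}
In each model $\psi_{it}(\beta_{it})$ is a martingale difference, which gives (ii).

Write $X_{it}'b=u+\mathrm iv$. The factor in braces in \eqref{eq:examples} is bounded in modulus by $Ce^{v^2}$, $e^{|u|/2}$, and $Y_{it}+e^u$, respectively. These have bounded $L^{2q}$ norms on $\mathcal U$ if $2qr^2\le1/B_0$. H\"older's inequality gives (iii).

For unit $x$, both $x'H_{it}(b)x$ and $\E\{x'\psi_{it}(\beta_{it})\}^2$ have the form $\E\{(x'X_{it})^2V\}$ with $V\ge0$. For each $\tau$, the variable $V$ is bounded below by a positive constant on the event $\{|X_{it}'b|+|X_{it}'\beta_{it}|\le\tau\}$. By \eqref{eq:design} and the Cauchy--Schwarz inequality, this event carries at least half of $\E(x'X_{it})^2$ when $\tau$ is a large constant. This gives (iv) and (vi).

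In the last setting, $Y_{it}$ is a two-state Markov chain with transition probabilities in $[c,1-c]$. The variables $w_{i,t+k},w_{i,t+k+1},\dots$ depend on the past only through $Y_{i,t+k-1}$. The uniform mixing coefficient at lag $k$ is thus at most $(1-2c)^{k-1}$. This coefficient bounds the coefficient of absolute regularity, and twice its square root bounds the maximal correlation (Bradley, 2005). Part (v) follows.
\end{proof}

\section{Relation to Existing Approaches}

Estimating each term of an expansion from distinct observations is the principle of Robins et al.\ (2008), Kong and Valiant (2018), and Chang and Kuchibhotla (2026). Bonhomme, Jochmans, Newey, and Weidner (2026) organize such expansions for moment equations by rooted trees. These constructions use identically distributed copies. Here each cell has its own distribution and is observed once. We rely instead on the fact that the population equations keep the same root under any reweighting of the cells, including a complex one.

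Several of our devices are borrowed. Complex auxiliary variables were used for unbiased estimation by Stefanski (1989). The random labels are a form of color-coding (Alon, Yuster, and Zwick, 1995). The variance comparison is the multilinear case of the isometry of Bargmann (1961). Leave-one-out iterates follow Ma et al.\ (2020), and the replacement argument follows Mossel, O'Donnell, and Oleszkiewicz (2010). The lower bound adapts the mixture method of Robins et al.\ (2009).

The step specific to two-way slopes is Lemma \ref{lem:stable}. The $K$ equations of one individual involve all $KT$ time effects, so uniform convergence over the parameter space is too crude. The lemma combines a uniform bound on the interaction between rows and columns with a local bound for each row and each column.

\section{Proofs}

\subsection{Tools and conventions}

We use the following published results.

\begin{enumerate}
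\item[(T1)] (Tropp, 2012.) Let $Z_k$ be independent centered real $n\times n$ matrices. Suppose that $\|Z_k\|_{\rm op}$, $\|\sum\E Z_kZ_k'\|_{\rm op}$, and $\|\sum\E Z_k'Z_k\|_{\rm op}$ are all at most $V$. Then $\PP(\|\sum Z_k\|_{\rm op}\ge x)\le2n\exp\{-x^2/(3V)\}$ for $0<x\le1$.
\item[(T2)] (Einmahl and Li, 2008.) Let $S=\sum Z_k$ be a sum of independent centered vectors, and let $V=\sup_{|x|=1}\E(x'S)^2$. For $q>2$ and $\tau>0$,
\[
\PP(|S|\ge2\E|S|+\tau)\le e^{-\tau^2/(3V)}+C_q\tau^{-q}\sum\E|Z_k|^q .
\]
\item[(T3)] (Gaussian hypercontractivity; Ledoux and Talagrand, 1991, Chapter 3.) An element $f$ of the $k$th Wiener chaos with values in a finite-dimensional normed space satisfies $\|f\|_{L^{2p}}\le3^{k/2}\|f\|_{L^p}$ for $p\ge2$.
\item[(T4)] (Nualart and Peccati, 2005; Peccati and Tudor, 2005.) Consider sums of multiple Wiener integrals of fixed orders $k=1,\dots,d$, with symmetric kernels $f_k$ of bounded norm. If every contraction $f_k\otimes_jf_k$ with $1\le j<k$ tends to zero, then the bounded Lipschitz distance between the sum and a centered normal variable of the same variance tends to zero.
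\item[(T5)] (Bakirov and Sz\'ekely, 2006.) For independent centered normal variables with arbitrary positive variances, the two-sided one-sample $t$-test of nominal level $0.05$ rejects with probability at most $0.05$.
\end{enumerate}

A standard complex Gaussian vector $\zeta$ has independent coordinates, whose real and imaginary parts are independent $\mathcal N(0,1/2)$ variables.

\begin{lemma}\label{lem:sup}
Let $f$ be a vector-valued holomorphic function on the open ball of radius $2$ in an $n$-dimensional complex normed space, with $|f|\le\varsigma$. With probability at least $1-2e^{-\tau}$,
\[
\sup_{\|x\|\le1}|f(x)'\zeta|\le C\varsigma(\sqrt n+\sqrt\tau).
\]
\end{lemma}

\begin{proof}
By Cauchy's estimate, $f$ is $\varsigma$-Lipschitz on the unit ball. This ball has covering numbers at most $(3/\epsilon)^{2n}$. Apply Dudley's entropy bound and Gaussian concentration.
\end{proof}

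\emph{Independent clusters.} By Assumption \ref{asu}(v) and the standard blocking inequality (Yu, 1994), the joint law of the clusters is within $NTm^Ae^{-\ell/B}=o(1)$ in total variation of the product of their marginal laws. It therefore suffices to prove Theorems \ref{thm:main} and \ref{thm:ape} and Corollary \ref{cor:ci} for independent clusters. We assume this from now on. We also take $m$ large and $K\le\kappa m\le m$.

\emph{One tile.} Let $\bar\beta_{i\cdot}$, $\bar\beta_{\cdot t}$, and $\bar\beta$ be the row, column, and overall means of $\beta_{it}$ in a tile. Define
\[
\phi_i^\star:=\bar\beta_{i\cdot}-\frac{n_1}{n_1+n_2}\bar\beta,\qquad
\phi_t^\star:=\bar\beta_{\cdot t}-\frac{n_2}{n_1+n_2}\bar\beta .
\]
Then $\phi_s^\star=\beta_s$, $\Pi\phi^\star=0$, $|\phi_v^\star|\le2R$, and $\theta(\phi^\star)=\bar\beta$. The weighted average of $\bar\beta$ over tiles is $\theta_0$. Write $H_s^\star:=H_s(\beta_s)$.

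For an array $u$, let $\|u\|^2:=\sum_v|u_v|^2$ and $\|u\|_\infty:=\max_v|u_v|$. There are at most $6m$ vertices, so $\|u\|\le3\sqrt m\|u\|_\infty$. Also $|\theta(u)|\le2\|u\|/\sqrt m$.

For $b$ within $r/2$ of the real ball of radius $4R$, Cauchy's formula and Assumption \ref{asu}(iii) give
\begin{equation}\label{eq:cauchy}
\big\|x_0'\,\partial^k\psi_s(b)[x_1,\dots,x_k]\big\|_{L^q}\le C_k|x_0||x_1|\cdots|x_k| .
\end{equation}
They also justify differentiation under the expectation. In particular, $\|H_s(b)\|_{\rm op}\le C_1$.

\subsection{The design and the pilot}

For $K\times K$ matrices $\Gamma_s$ indexed by the retained cells, define
\[
\{\cL(\Gamma)u\}_v:=\frac1m\sum_{s\ni v}\Gamma_su_s .
\]
Its $v$th diagonal block is $\cL_v(\Gamma):=m^{-1}\sum_{s\ni v}\Gamma_s$. The Cauchy--Schwarz inequality gives two bounds. First,
\begin{equation}\label{eq:L1}
\text{$\cL(\Gamma)$ has norm at most }2\max_v\frac1m\sum_{s\ni v}\|\Gamma_s\|_{\rm op}\text{ for both $\|\cdot\|$ and $\|\cdot\|_\infty$.}
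\end{equation}
Second, for $\mu\le1$, the operator $S(\Gamma):=I-\mu\Pi-\mu\cL(\Gamma)$ satisfies
\begin{equation}\label{eq:L2}
\|S(\Gamma)u\|_\infty\le\max_v\|I-\mu\cL_v(\Gamma)\|_{\rm op}\,\|u\|_\infty+\big(1+2\max_s\|\Gamma_s\|_{\rm op}\big)\frac{\|u\|}{\sqrt m}.
\end{equation}

Call the labels \emph{regular} if, in every tile and for every label $\fa$,
\[
\|\cL(\omega^\fa I)-\cL(I)\|_{\rm op}\le m^{-1/4},\qquad\|\cL(\omega^\fa H^\star)-\cL(H^\star)\|_{\rm op}\le m^{-1/4}.
\]

\begin{lemma}\label{lem:design}
The labels are regular with probability tending to one. If they are, then $m^{-1}\sum_{s\ni v}\omega_s^\fa\in[1/5,4]$ for all $v$ and $\fa$.

There are $0<\mu\le1/(2+16C_1)$ and $\delta\in(0,1/16)$, depending only on $(B,r)$, with the following property. Let $\omega$ be identically one or equal to some $\omega^\fa$ under regular labels. Let $\Gamma_s$ be real matrices with $\|\Gamma_s\|_{\rm op}\le C_1$ and $x'\Gamma_sx\ge|x|^2/B$ for all real $x$. Then
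\[
\|S(\omega\Gamma)\|_{\rm op}\le1-8\delta,\qquad\max_v\|I-\mu\cL_v(\omega\Gamma)\|_{\rm op}\le1-8\delta .
\]
\end{lemma}

\begin{proof}
Let $\cL_\fc$ be the contribution of cluster $\fc$ to $\cL(I)$ or $\cL(H^\star)$. Both $\|\cL_\fc u\|^2$ and $\|\cL_\fc'u\|^2$ are at most $C\ell m^{-2}\sum_{s\in\fc}|u_s|^2$. Each label has probability at least $c/\log m$. Hence (T1) applies to $\sum_\fc(\omega_\fc^\fa-1)\cL_\fc$ with $V=C\ell\log m/m$. A union bound over tiles and labels proves regularity.

Any two rows share at least $m/4$ retained columns, because some residue class of time blocks is retained by both, except at the ends of the tile. Each column is retained by at least one residue class of rows, and so by at least $m/4$ rows. The degrees thus lie in $[m/4,3m]$. The bound on the weights follows by looking at diagonal blocks.

Let $\mathcal Q:=m^{-1}\sum_s|u_s|^2$, summed over retained cells, and let $\bar u$ be the mean of the $u_i$ over rows. Average the inequality $|u_i-u_{i'}|^2\le2|u_i+u_t|^2+2|u_{i'}+u_t|^2$ over the shared columns and sum over pairs of rows. This gives $\sum_i|u_i-\bar u|^2\le8\mathcal Q$. Next, average $|u_t+\bar u|^2\le2|u_i+u_t|^2+2|u_i-\bar u|^2$ over the retained rows of column $t$. This gives $\sum_t|u_t+\bar u|^2\le200\mathcal Q$.

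Hence $\|u-\Pi u\|^2\le208\mathcal Q$, and $\cL(I)+\Pi\succeq I/208$. Each of the operators $W=\cL(\omega\Gamma)+\Pi$ and $W=\cL_v(\omega\Gamma)$ therefore has symmetric part at least $cI$ and norm at most $C$. It follows that $\|I-\mu W\|_{\rm op}^2\le1-2c\mu+C^2\mu^2$. Take $\mu$ small.
\end{proof}

\begin{lemma}\label{lem:pilot}
For each $\epsilon>0$ there are $J$ and $\kappa>0$ such that, with probability tending to one, $\|\tp-\phi^\star\|_\infty\le\epsilon$ in every tile.
\end{lemma}

\begin{proof}
Condition on regular labels and put $u^j:=\tp^{\,j}-\phi^\star$. We have $\bar\psi_s(\tp_s^{\,j-1})=-\Gamma_su_s^{j-1}$, where $\Gamma_s=\int_0^1H_s(\beta_s+xu_s^{j-1})\,dx$. Before projection, the error at step $j$ is
\[
S(\omega^j\Gamma)u^{j-1}+\mu\nu^j,\qquad \nu_v^j:=\frac1m\sum_{s\ni v}\omega_s^j(\psi_s-\bar\psi_s)(\tp_s^{\,j-1}).
\]
Projection does not increase the error at any vertex. Put $\nu:=\max_j\|\nu^j\|_\infty$. Lemma \ref{lem:design} and \eqref{eq:L2} give
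\begin{align*}
\|u^j\|/\sqrt m&\le(1-8\delta)\|u^{j-1}\|/\sqrt m+3\nu,\\
\|u^j\|_\infty&\le(1-8\delta)\|u^{j-1}\|_\infty+CJ\|u^{j-1}\|/\sqrt m+\nu .
\end{align*}
Thus $\|u^J\|_\infty\le CJ^2(1-8\delta)^J+CJ\nu$, with $C$ independent of $J$. Fix $J$ so that the first term is at most $\epsilon/2$.

Given the earlier steps, $\nu_v^j$ is a sum of at most $3m$ independent centered vectors, one per cluster. By Assumption \ref{asu}(iii) and (v), its variance in any unit direction is at most $CJ^2/m$. Hence $\E|\nu_v^j|\le CJ\sqrt\kappa$. Each summand has $L^q$ norm at most $CJ\ell\sqrt K/m$. For fixed $\tau>0$, (T2) gives
\[
\PP(|\nu_v^j|>CJ\sqrt\kappa+\tau)=O(\ell^qm^{1-q/2})=O(\ell^qm^{-A-1}).
\]
There are $O(m^A)$ combinations of tile, vertex, and step. Take $\kappa$ and $\tau$ small.
\end{proof}

\subsection{The estimator as a polynomial}

Let $\mathcal F$ be generated by the labels and the pilot clusters. We condition on a realization with regular labels and $\|\tp-\phi^\star\|_\infty\le\epsilon$ in every tile, where $\epsilon$ is chosen after Lemma \ref{lem:contract}. All bounds are uniform over such realizations. Fix a tile and a group $g$, and let $(g,j(s))$ be the label of a cell $s$ in this group.

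Consider the centered coordinates of $\psi_s(\beta_s)$ and of $\partial^k\psi_s(\tp_s)$ for $0\le k\le D$. They span a finite-dimensional space of real random variables. Let the vector $\chi_s$ be an orthonormal basis of this space, and put
\[
W_s:=B^{-1/2}\chi_s,\qquad e_s(b):=B^{1/2}\,\E\{\psi_s(b)\chi_s'\},\qquad\psi_s^y(b):=\bar\psi_s(b)+e_s(b)y_s .
\]
These objects have three properties:
\begin{itemize}
\item The matrix $e_s$ is holomorphic on $\mathcal U$, and $\|e_s(b)\|_{\rm op}\le B^{3/2}$ by Bessel's inequality.
\item The vector $W=(W_s)$ has independent centered blocks $W_\fc$, one per cluster. Its covariance matrix satisfies $\Sigma\preceq I$ by Assumption \ref{asu}(v).
\item At $y=W$, the function $\psi_s^y$ agrees with $\psi_s$ at $\beta_s$, and to order $D$ at $\tp_s$.
\end{itemize}

Let $\xi_s:=M^{-1}\sum_jz_j\omega_s^{g,j}$. This equals $2Gz_{j(s)}$ in group $g$ and zero elsewhere. Define
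\[
\bar\Psi(\phi)_v:=\frac1m\sum_{s\ni v}\xi_s\bar\psi_s(\phi_s),\qquad\cZ_y(\phi)_v:=\frac1m\sum_{s\ni v}\xi_se_s(\phi_s)y_s,
\]
\[
\cT_{\lambda,y}(\phi):=\tp+\lambda\{\phi-\tp-\mu\Pi\phi+\mu\bar\Psi(\phi)+\mu\cZ_y(\phi)\}.
\]
Let $P_d(z,y)$ be the coefficient of $\lambda^d$ in $a'\theta(\phi)$, where $\phi$ is the formal fixed point of $\cT_{\lambda,y}$. The $k$th iterate of $\cT_{\lambda,y}$ from $\tp$ agrees with this fixed point through order $\lambda^k$.

Draw $z_j=2e^{\mathrm i\tau_j}$ independently, where $\tau_j$ has density $(1+\cos\tau)/(2\pi)$ on $[0,2\pi]$. Then $\E_zz_j=1$ and $\E_zz_j^k=0$ for $k\ge2$. Taking $\E_z$ therefore performs the deletion in Step 3. The estimate of $a'\bar\beta$ from this tile is
\[
\sum_{d=0}^DQ_d(W),\qquad Q_d(y):=\E_zP_d(z,y).
\]
The polynomial $Q_d$ has real coefficients and degree at most $d$. Since $y_s$ is always multiplied by $z_{j(s)}$, it is \emph{affine in each block} $y_\fc$. In particular, $\E Q_d(W)=Q_d(0)$.

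From now on $|z_j|=2$, so $|\xi_s|\le4G$. Whenever all $\phi_s$ lie in $\mathcal U$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:shift}
\|\cZ_h(\phi)\|\le C|h|/\sqrt m .
\end{equation}

\subsection{The bias and the linear term}

For constants $L$, $r_0$, and $\delta_1$, define
\[
\|u\|_\diamond:=\|u\|_\infty+L\|u\|/\sqrt m,\qquad\cB:=\{\phi:\|\phi-\phi^\star\|_\diamond\le r_0\},
\]
where arrays are now complex. Let $\bar z:=M^{-1}\sum_jz_j$, and call $z$ \emph{central} if $|\bar z-1|\le\delta_1$. Put $\Lambda(z):=1+\delta_1$ for central $z$ and $\Lambda(z):=1/4$ otherwise.

\begin{lemma}\label{lem:contract}
There are $L$, $r_0\in(0,r/8]$, and $\delta_1\in(0,\delta)$, depending only on $(B,r,G)$, such that the following holds. For $|\lambda|\le\Lambda(z)$ and $\phi\in\cB$, the derivative of $\cT_{\lambda,0}$ at $\phi$ has norm at most $1-2\delta$ for both $\|\cdot\|$ and $\|\cdot\|_\diamond$.
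\end{lemma}

\begin{proof}
The derivative is $\lambda S(\xi H(\phi))$, where $H(\phi)_s:=H_s(\phi_s)$. We have $m^{-1}\sum_{s\ni v}|\xi_s|\le8$. By \eqref{eq:L1}, $S(\xi H(\phi))$ has norm at most $1+\mu(1+16C_1)\le2$ for both norms. This settles non-central $z$.

For central $z$, regularity gives $\|\cL(\xi H^\star)-\cL(H^\star)\|_{\rm op}\le C\delta_1+2m^{-1/4}$. The same bound holds for the diagonal blocks. If $\delta_1$ is small, Lemma \ref{lem:design} and \eqref{eq:L2} yield
\[
\|S(\xi H^\star)u\|\le(1-7\delta)\|u\|,\qquad\|S(\xi H^\star)u\|_\infty\le(1-7\delta)\|u\|_\infty+C\|u\|/\sqrt m .
\]
With $L=C/\delta$, both norms of $S(\xi H^\star)$ are at most $1-6\delta$. By \eqref{eq:cauchy} and \eqref{eq:L1}, replacing $H^\star$ by $H(\phi)$ changes them by at most $Cr_0$. Choose $r_0$ so that $Cr_0\le\delta$.
\end{proof}

We now fix the tuning constants. Take $\epsilon:=\delta r_0/\{6(1+3L)\}$, and take $J$ from Lemma \ref{lem:pilot}. For every $z$ we have $\bar\Psi(\phi^\star)=0$, and so $\cT_{\lambda,0}(\phi^\star)-\phi^\star=(1-\lambda)(\tp-\phi^\star)$. Hence, for $|\lambda|\le\Lambda(z)$ and $\phi\in\cB$,
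\begin{equation}\label{eq:invariant}
\|\cT_{\lambda,0}(\phi)-\phi^\star\|_\diamond\le(1-2\delta)\|\phi-\phi^\star\|_\diamond+\delta r_0/2 .
\end{equation}
Let $\rho:=1/(1+\delta_1)$, and choose $C_D$ so that $\rho^D\le m^{-A-1}$. By Hoeffding's inequality, $z$ is non-central with probability at most $4e^{-\delta_1^2M/16}$. Choose $C_M$ so that this is at most $4\cdot8^{-D}$. Then
\begin{equation}\label{eq:z}
\E_z\Lambda(z)^{-d}\le5\rho^d\quad(d\le D),\qquad\sum_{d\le D}\E_z\big[\Lambda(z)^{-d}1\{z\text{ non-central}\}\big]\le C\rho^D .
\end{equation}

\begin{lemma}\label{lem:bias}
We have $|\sum_{d\le D}Q_d(0)-a'\bar\beta|\le C\rho^D$ and $\Var\{\sum_{d\le D}Q_d(W)\}\ge c/m^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:contract} and \eqref{eq:invariant}, the iterates of $\cT_{\lambda,0}$ converge to its unique fixed point $\phi(\lambda)$ in $\cB$, uniformly over $|\lambda|\le\Lambda(z)$. The limit is holomorphic in $\lambda$, so $|P_d(z,0)|\le C\Lambda(z)^{-d}$ for all $d$. For central $z$ we have $\phi(1)=\phi^\star$, and hence $\sum_{d\ge0}P_d(z,0)=a'\bar\beta$. The first claim follows from \eqref{eq:z}.

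By the implicit function theorem, the derivative of the fixed point at $y=0$ in direction $h$ is
\[
\{I-\partial\cT_{\lambda,0}(\phi(\lambda))\}^{-1}\lambda\mu\cZ_h(\phi(\lambda)).
\]
By \eqref{eq:shift} and Cauchy's estimate, $|\nabla_yP_d(z,0)|\le C\Lambda(z)^{-d}/m$ for all $d$.

For central $z$, define vectors $p_s(z)$ by requiring that, for all collections of vectors $(x_s)$,
\[
\sum_sp_s(z)'x_s=a'\theta\Big(\{\Pi+\cL(\xi H^\star)\}^{-1}\Big[\frac1m\sum_{s\ni v}\xi_sx_s\Big]_v\Big).
\]
Setting $\lambda=1$ in the derivative gives $\sum_{d\ge0}\nabla_yP_d(z,0)'W=\sum_sp_s(z)'\psi_s(\beta_s)$.

Let $u$ be the array with $\Pi u=0$ and $u_s=a$ for all $s$. When $x_s=H_s^\star a$, the array in square brackets is $\{\Pi+\cL(\xi H^\star)\}u$. Therefore $\sum_sp_s(z)'H_s^\star a=1$.

Put $p_s:=\operatorname{Re}\E_z[p_s(z)1\{z\text{ central}\}]$. Then $\sum_sp_s'H_s^\star a\ge1/2$. There are at most $9m^2$ cells, so $\sum_s|p_s|^2\ge c/m^2$. By \eqref{eq:z}, the linear part of $\sum_{d\le D}Q_d(W)$ is within $C\rho^D/m$ in $L^2$ of $\sum_sp_s'\psi_s(\beta_s)$. The latter has variance at least $c/m^2$ by Assumption \ref{asu}(vi), applied to each cluster. The parts of higher degree are uncorrelated with the linear part.
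\end{proof}

\subsection{Stability under complex Gaussian noise}

The next lemma is the main step.

\begin{lemma}\label{lem:stable}
Let $\kappa$ be small enough, fix $z$, and let $\zeta$ be a standard complex Gaussian vector of the same dimension as $W$. There is $c_1>0$ such that, with probability at least $1-e^{-cm}$,
\[
\sup_{|h|\le c_1\sqrt m}|P_d(z,\zeta+h)-P_d(z,\zeta)|\le C\Lambda(z)^{-d}m^{-1/2}\qquad\text{for all }d\le D .
\]
\end{lemma}

\begin{proof}
Let $r_1:=r_0/12$. Choose $\eta>0$ with $3\eta/r_1\le\delta$ and $2(1+3L)\eta\le\delta r_0/2$. Let $\cD:=\{\phi:\|\phi-\phi^\star\|_\infty\le r_0\}$, which contains $\cB$. Let $\zeta^v$ be the vector that keeps the coordinates of $\zeta$ belonging to cells $s\ni v$ and sets the others to zero.

\emph{Step 1: three bounds on the noise.} Let $\mathcal O(\phi)$ be the Jacobian of $\cZ_\zeta$ at $\phi$ with its diagonal blocks removed. Let $v$ be a vertex, and let $\phi^\circ\in\cD$ be independent of $\zeta^v$. We claim that, for small $\kappa$, each of the following holds with probability at least $1-2e^{-cm}$:
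\begin{enumerate}
\item[(a)] $\|\mathcal O(\phi)\|_{\rm op}\le\eta$ for all $\phi\in\cD$;
\item[(b)] $|\cZ_\zeta(\phi)_v|\le\eta$ for all $\phi\in\cD$ that agree with $\phi^\circ$ at every vertex other than $v$;
\item[(c)] $\|\cZ_{\zeta^v}(\phi^\circ)\|\le\eta$.
\end{enumerate}

If $\|\phi-\phi^\star\|_\infty<2r_0$, then $|\phi_s-\beta_s|<r/2$. Cauchy's estimate then gives $\|\partial e_s(\phi_s)[x]\|_{\rm op}\le C|x|$. For (a), take arrays $u$ and $\tilde u$ and write
\[
u'\mathcal O(\phi)\tilde u=\frac1m\sum_{s=(i,t)}\xi_s\big\{u_i'\,\partial e_s(\phi_s)[\tilde u_t]+u_t'\,\partial e_s(\phi_s)[\tilde u_i]\big\}\zeta_s .
\]
The coefficient vector of $\zeta$ has squared norm at most
\[
Cm^{-2}\sum_{i,t}\big(|u_i|^2|\tilde u_t|^2+|u_t|^2|\tilde u_i|^2\big)\le Cm^{-2}\|u\|^2\|\tilde u\|^2 .
\]
Apply Lemma \ref{lem:sup} to $(\phi-\phi^\star,u,\tilde u)$ with the norm $\max\{\|\phi-\phi^\star\|_\infty/r_0,\|u\|,\|\tilde u\|\}$. Here $n\le18mK$, $\varsigma=C/m$, and $\tau=m$. The resulting bound is $C(\sqrt\kappa+m^{-1/2})$.

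For (b), condition on $\phi^\circ$ and apply Lemma \ref{lem:sup} to $x'\cZ_\zeta(\phi)_v$ as a function of $(\phi_v,x)$. Here $n=2K$ and $\varsigma=C/\sqrt m$, and we take $\tau$ to be a small multiple of $m$.

For (c), given $\phi^\circ$, the array $\cZ_{\zeta^v}(\phi^\circ)$ is a linear image of $\zeta^v$ under a map of norm at most $C/\sqrt m$, by \eqref{eq:shift}. Each $e_s$ has $K$ rows, so $\E\|\cZ_{\zeta^v}(\phi^\circ)\|^2\le CK/m$. Gaussian concentration proves (c).

\emph{Step 2: leaving out one vertex.} Fix $|\lambda|\le\Lambda(z)$, so that $|\lambda|\mu\le1$. Let $\phi^0=\tp$ and $\phi^{k+1}=\cT_{\lambda,\zeta}(\phi^k)$. Let $\phi^{0,v}=\tp$. Let $\phi^{k+1,v}$ be $\cT_{\lambda,\zeta-\zeta^v}(\phi^{k,v})$ if this point lies in $\cB$, and $\phi^\star$ otherwise. Then $\phi^{k,v}$ lies in $\cD$ and is independent of $\zeta^v$.

Work on the event that (a) holds and that (b) and (c) hold with $\phi^\circ=\phi^{k,v}$, for all $v$ and $k\le D$. We show by induction that
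\begin{equation}\label{eq:induction}
\|\phi^k-\phi^\star\|_\diamond\le r_0/2,\qquad\max_v\|\phi^k-\phi^{k,v}\|\le r_1 .
\end{equation}
This holds for $k=0$. Assume it for $k$, and take $\phi$ with $\|\phi-\phi^k\|\le2r_1$. For large $m$ we have $\|\cdot\|_\diamond\le2\|\cdot\|$, so $\phi\in\cB$.

Fix $v$. Let $\check\phi\in\cD$ equal $\phi$ at $v$ and $\phi^{k,v}$ elsewhere. The difference $\phi-\check\phi$ vanishes at $v$ and has norm at most $3r_1\le1$. By (a), $|\cZ_\zeta(\phi)_v-\cZ_\zeta(\check\phi)_v|\le\eta$. Together with (b), this gives
\begin{equation}\label{eq:supnoise}
\|\cZ_\zeta(\phi)\|_\infty\le2\eta\qquad\text{whenever }\|\phi-\phi^k\|\le2r_1 .
\end{equation}

Let $\cB_k:=\{\phi:\|\phi-\phi^k\|\le r_1\}$. By \eqref{eq:supnoise} and Cauchy's estimate, the diagonal blocks of $\partial\cZ_\zeta$ have norm at most $2\eta/r_1$ on $\cB_k$. Adding (a) gives $\|\partial\cZ_\zeta\|_{\rm op}\le\delta$ there. By Lemma \ref{lem:contract},
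\begin{equation}\label{eq:local}
\cT_{\lambda,\zeta}\text{ is $(1-\delta)$-Lipschitz for $\|\cdot\|$ on }\cB_k .
\end{equation}

From \eqref{eq:invariant} and \eqref{eq:supnoise},
\[
\|\phi^{k+1}-\phi^\star\|_\diamond\le(1-2\delta)r_0/2+\delta r_0/2+2(1+3L)\eta\le r_0/2 .
\]
From \eqref{eq:local} and (c),
\[
\|\phi^{k+1}-\cT_{\lambda,\zeta-\zeta^v}(\phi^{k,v})\|\le(1-\delta)r_1+\eta\le r_1 .
\]
The second point in this display thus lies in $\cB$ and equals $\phi^{k+1,v}$. This proves \eqref{eq:induction}, and with it \eqref{eq:supnoise} and \eqref{eq:local}, for all $k\le D$.

\emph{Step 3: perturbing $\lambda$ and $\zeta$.} Let $|\lambda_1|\le\Lambda(z)$, $|\lambda_1-\lambda|\le c_1/\sqrt m$, and $|h|\le c_1\sqrt m$. On $\cB_k$, the array that multiplies $\lambda$ in $\cT_{\lambda,\zeta}$ has bounded $\|\cdot\|_\infty$ norm. With \eqref{eq:shift}, this gives
\[
\|\cT_{\lambda_1,\zeta+h}(\phi)-\cT_{\lambda,\zeta}(\phi)\|\le Cc_1\le\delta r_1,\qquad\phi\in\cB_k,
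\]
for small $c_1$. By \eqref{eq:local} and induction, the $k$th iterate $\phi^k(\lambda_1,\zeta+h)$ of the perturbed map lies in $\cB_k$ for all $k\le D$.

Apply this to every $\lambda$ in a $(c_1/\sqrt m)$-net of the disc $|\lambda|\le\Lambda(z)$. The net has $O(m)$ points, so the total failure probability is $O(m^2De^{-cm})$. Outside the failure event, $\phi^D(\lambda_1,\zeta+h)$ is holomorphic in $\lambda_1$ on the whole disc, and
\[
\big|a'\theta\{\phi^D(\lambda_1,\zeta+h)-\phi^D(\lambda_1,\zeta)\}\big|\le4r_1/\sqrt m .
\]
Cauchy's estimate in $\lambda_1$ completes the proof.
\end{proof}

Write $Q_d(y)=\sum_{k\le d}f_{d,k}[y,\dots,y]$, where $f_{d,k}$ is a real symmetric $k$-tensor. Its entries vanish when two indices belong to the same cluster.

\begin{lemma}\label{lem:variance}
For $d\le D$, we have $\Var Q_d(W)\le C\rho^{2d}/m^2$. Moreover, $|f_{d,k}\otimes_jf_{d,k}|^2\le C_km^{-5}$ for $1\le j<k\le d$.
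\end{lemma}

\begin{proof}
Let $f$ be a polynomial in $\zeta$ of degree at most $D$, with values in a finite-dimensional complex normed space. Its homogeneous part of degree $k$ is
\[
\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ik\tau}f(e^{\mathrm i\tau}\zeta)\,d\tau .
\]
This part lies in the $k$th Wiener chaos and has $L^4$ norm at most $\|f\|_{L^4}$. By (T3), $\|f\|_{L^8}\le(D+1)3^{D/2}\|f\|_{L^4}$. Suppose that $\|f\|\le x$ with probability at least $1-e^{-cm}$. H\"older's inequality gives
\[
\|f\|_{L^4}\le x+(D+1)3^{D/2}e^{-cm/8}\|f\|_{L^4}.
\]
Since $D=O(\log m)$, it follows that $\|f\|_{L^4}\le2x$.

On the event in Lemma \ref{lem:stable}, Cauchy's estimate in $h$ gives
\[
|\nabla P_d|\le C\Lambda(z)^{-d}m^{-1},\qquad\|\nabla^2P_d\|_{\rm op}\le C\Lambda(z)^{-d}m^{-3/2}.
\]
Apply the preceding paragraph to these two polynomials, average over $z$, and use \eqref{eq:z}. We obtain
\begin{equation}\label{eq:derivs}
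\|\nabla Q_d(\zeta)\|_{L^4}\le C\rho^d/m,\qquad\big\|\,\|\nabla^2Q_d(\zeta)\|_{\rm op}\big\|_{L^4}\le C\rho^dm^{-3/2}.
\end{equation}
The polynomial $Q_d$ is affine in independent centered blocks, and $\Sigma\preceq I$. Hence
\[
\Var Q_d(W)=\sum_{k\ge1}k!\,|(\Sigma^{1/2})^{\otimes k}f_{d,k}|^2\le\sum_{k\ge1}k\,k!\,|f_{d,k}|^2=\E|\nabla Q_d(\zeta)|^2 .
\]
This proves the first claim, and it shows that $|f_{d,k}|\le C/m$.

For the second claim, let $U:=f_{d,k}[\zeta,\dots,\zeta,\cdot,\cdot]$, and let $U^*$ be its conjugate transpose. The matrix $k(k-1)U$ is a homogeneous part of $\nabla^2Q_d(\zeta)$. By \eqref{eq:derivs}, the operator norm of $U$ is $O(m^{-3/2})$ in $L^4$. By (T3), its Frobenius norm is at most $C_k/m$ in $L^4$. Thus $\E\operatorname{tr}(UU^*UU^*)\le C_km^{-5}$.

Expand this expectation by Wick's formula, which pairs each $\zeta$ with a $\bar\zeta$. Consider a pairing that joins $j-1$ factors of the first $U$ to the first $U^*$. It produces a cycle of four copies of $f_{d,k}$ that share, alternately, $j$ and $k-j$ indices. Its value is $|f_{d,k}\otimes_jf_{d,k}|^2\ge0$. Every $j\in\{1,\dots,k-1\}$ occurs, which proves the claim.
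\end{proof}

\subsection{Asymptotic normality}

Call $y$ a \emph{hybrid} if its blocks are independent and each $y_\fc$ is distributed either as $W_\fc$ or as a centered real Gaussian vector with the same covariance. Let $y^{(\fc)}$ denote $y$ with block $\fc$ set to zero.

\begin{lemma}\label{lem:influence}
For each fixed $d$, every hybrid $y$, and every cluster $\fc$,
\[
\|Q_d(y)-Q_d(y^{(\fc)})\|_{L^4}\le(\log m)^{C_d}m^{-2}.
\]
\end{lemma}

\begin{proof}
Expand \eqref{eq:fixed} around $\tp$ and match powers of $\lambda$. This writes $mQ_d(y)$ as a sum of at most $C_dM^d$ terms with bounded coefficients. Each term is a contraction along a tree with the following ingredients:
\begin{itemize}
\item Its edges carry powers of the symmetric operator $I-\mu\Pi$.
\item Its non-random leaves carry $\Pi\tp$, or the array that represents the functional $m\,a'\theta(\cdot)$. Both have bounded $\|\cdot\|_\infty$ norm.
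\item It has at most $d$ other nodes, and these carry \emph{distinct} labels $j$.
\end{itemize}
A node with label $j$ and degree $k+1$ carries the multilinear form
\begin{equation}\label{eq:node}
(u^0,\dots,u^k)\mapsto\frac{2G}m\sum_{s:\,j(s)=j}(u_s^0)'\,\partial^k\psi_s^y(\tp_s)[u_s^1,\dots,u_s^k].
\end{equation}
The bound \eqref{eq:cauchy} holds in $L^4$ for $\psi_s^y$ at $\tp_s$. For Gaussian blocks, this is because the mean and variance are unchanged.

Call a random array \emph{tame} if $\max_v\|u_v\|_{L^4}$ is bounded by a fixed power of $\log m$. The operator $I-\mu\Pi$ preserves tameness. Fill all but one slot of \eqref{eq:node} with tame arrays that are independent of each other and of the clusters with label $j$. We claim that the array representing the remaining slot is tame.

Its entry at $v$ is $(2G/m)\sum_{s\ni v}V_s$ for certain vectors $V_s$. Let $U_s$ be the product of $|u_s^l|$ over the filled slots. Conditionally on the inserted arrays, \eqref{eq:cauchy} gives $|\E V_s|\le CU_s$ and $\|V_s\|_{L^4}\le C\sqrt KU_s$. Split the sum according to the position of $s$ within its cluster. This gives at most $2\ell$ sums of independent vectors. By the Marcinkiewicz--Zygmund inequality, the conditional $L^4$ norm of the entry is at most
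\[
\frac Cm\sum_{s\ni v}U_s+\frac{C\ell\sqrt K}m\Big(\sum_{s\ni v}U_s^2\Big)^{1/2}.
\]
By independence, $\|U_s\|_{L^4}$ is bounded by a power of $\log m$. Since $K\le m$, the claim follows.

A tree contributes to $Q_d(y)-Q_d(y^{(\fc)})$ only if one of its nodes carries the label of $\fc$. Contract the tree from its leaves toward that node. Different branches use disjoint labels, so the claim applies at every step. At the last node, only the cells $s\in\fc$ contribute, with $\psi_s^y-\bar\psi_s$ in place of $\psi_s^y$. There are at most $2\ell$ of them, and all slots hold independent tame arrays. The contribution to $mQ_d$ therefore has $L^4$ norm at most $(\log m)^{C_d}/m$. Sum over the trees, using $M=O(\log m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\kappa$ small enough for Lemmas \ref{lem:pilot} and \ref{lem:stable}. The realizations of $\mathcal F$ considered above have probability tending to one. On the others, set $\sigma_g=1$. Fix a sequence of the former, and fix $g$.

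Let $n$ be the number of tiles. Then $NT$ is of order $nm^2$, and $\sqrt{NT}$ times the weight of a tile is of order $m/\sqrt n$. Let $S_{d_0}$ be $\sqrt{NT}$ times the weighted average over tiles of $\sum_{d\le d_0}\{Q_d(W)-Q_d(0)\}$. By Lemma \ref{lem:bias} and the choice of $D$,
\[
\sqrt{NT}\,a'(\widehat\theta^{(g)}-\theta_0)=S_D+o(1).
\]
Put $\sigma_g^2:=\Var(S_D\mid\mathcal F)$. Tiles are conditionally independent. Lemmas \ref{lem:bias} and \ref{lem:variance} therefore give
\[
1/C\le\sigma_g\le C,\qquad\|S_D-S_{d_0}\|_{L^2}\le C\rho^{d_0}.
\]
It suffices to show, for each fixed $d_0$, that $S_{d_0}$ is asymptotically distributed as a centered normal variable with the same variance.

Replace the blocks $W_\fc$ one at a time by Gaussian blocks with the same covariance. The statistic $S_{d_0}$ is affine in each block. For a test function with three bounded derivatives, the Taylor terms of orders one and two therefore agree at each replacement. There are $O(nm^2)$ clusters. By Lemma \ref{lem:influence}, the total error is at most
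\[
Cnm^2\Big\{\frac m{\sqrt n}\cdot\frac{(\log m)^{C}}{m^2}\Big\}^3\to0 .
\]

After the replacement, the variance is unchanged, and the part of degree $k$ lies in the $k$th Wiener chaos. For a symmetric tensor $f$, the quantity $|f\otimes_jf|^{1/2}$ is the Schatten $4$-norm of $f$ viewed as a matrix with $j$ indices for the rows. It thus obeys the triangle inequality. It does not increase under $(\Sigma^{1/2})^{\otimes k}$, and its fourth power adds across tiles. By Lemma \ref{lem:variance}, each squared contraction norm is at most
\[
Cn(m/\sqrt n)^4m^{-5}=C/(nm)\to0 .
\]
Now (T4) applies. Letting $d_0\to\infty$ shows that $S_D/\sigma_g$ is asymptotically standard normal given $\mathcal F$. The $G$ groups are independent given $\mathcal F$, and the $\sigma_g$ are $\mathcal F$-measurable. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
Condition on $\mathcal F$ as above. Every subsequence has a further subsequence along which $(\sigma_g)$ converges. Along it, the variables $\sqrt{NT}\,a'(\widehat\theta^{(g)}-\theta_0)$ converge to independent centered normal variables with positive variances. The continuous mapping theorem and (T5) give the coverage. The bound on the length follows from Theorem \ref{thm:main}.
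\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The class $\mathcal P$ is symmetric in individuals and periods, so assume that $T=m$. Let $F$ be the logistic or standard normal distribution function. Code the outcome as $y\in\{-1,1\}$, and write the regressor as $(d,x')'$ with $d\in\{-1,1\}$ and $x\in\mathbb R^p$, where $p=K-1$.

Under $P_0$, let $y$ and $d$ be uniform, let $x\sim\mathcal N(0,I_p)$, and let all three be independent. This is the model with zero coefficients.

For $u\in\{\pm p^{-1/2}\}^p$ and small $\epsilon,b>0$, define $P_u$ by the likelihood ratio
\[
\mathsf L_u=4F(\epsilon d\nu)\,F\{y(\epsilon\nu-bd)\},\qquad\nu:=u'x .
\]
Under $P_u$, the vector $x$ is still standard normal, and the outcome follows the model with coefficient $(-b,\epsilon u')'$. Any unit linear combination of the regressors has square at most $1+Z^2$ for a standard normal $Z$. Also $|\E_u(dx)|\le C\epsilon$. Hence \eqref{eq:design} holds with $B_0=4$.

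We choose $b$ so that $y$ and $d$ are uncorrelated. By the symmetry of $F$,
\[
\E_u(yd)=2\,\E\big[F(\epsilon\nu)\{2F(\epsilon\nu-b)-1\}\big].
\]
At $b=0$ this equals $\E\{2F(\epsilon\nu)-1\}^2$, which is of exact order $\epsilon^2$. Its derivative in $b$ lies in $[-C,-c]$ for small $\epsilon$ and $b$. It therefore vanishes at some $b\in[c\epsilon^2,C\epsilon^2]$, which does not depend on $u$. The law $P_u$ is invariant under $(y,d,x)\mapsto-(y,d,x)$. With this $b$, the pair $(y,d)$ is thus uniform, and $\E_0(\mathsf L_u\mid y,d)=1$.

Expand $\mathsf L_u$ in Hermite polynomials of $\nu$. For two directions with inner product $\tau=u'\tilde u$, we obtain
\[
\E_0(\mathsf L_u\mathsf L_{\tilde u})=1+\sum_{k\ge1}\pi_k\tau^k,
\]
where $\pi_k\ge0$ is the squared norm of the component of degree $k$. With $\dot F$ the density of $F$, Taylor's formula gives
\[
\mathsf L_u=1+2\dot F(0)\epsilon\nu(d+y)+O\{\epsilon^2(1+\nu^2)\}.
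\]
Hence $\pi_1\le C\epsilon^2$ and $\sum_{k\ge2}\pi_k\le C\epsilon^4$.

Draw $u_1,\dots,u_N$ independently and uniformly, and let the cells of individual $i$ be independent draws from $P_{u_i}$. Every realization belongs to $\mathcal P$ and has $\theta_{0,1}=-b$. The second moment of the likelihood ratio of this mixture against $P_0^{\otimes NT}$ is at most
\[
\big[\E\exp(T\pi_1\tau+CT\epsilon^4\tau^2)\big]^N,
\]
where $\tau$ is the mean of $p$ independent signs. We have $\E e^{v\tau}\le e^{v^2/(2p)}$ for all real $v$, and $\E e^{v\tau^2}\le(1-2v/p)^{-1/2}$ for $0\le v<p/2$.

Take $\epsilon^2=c_0\min\{1,\sqrt{p/(NT^2)}\}$ with $c_0$ small. By the Cauchy--Schwarz inequality, the second moment is at most $\exp(CNT^2\epsilon^4/p)\le2$. The total variation distance between the two hypotheses is then at most $1/2$. Their values of $\theta_{0,1}$ differ by $b\ge c\epsilon^2$. Under one of them, any estimator errs by at least $b/2$ with probability at least $1/4$.
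\end{proof}

\section{Average Partial Effects}

Let $\Delta(w,b)$ be a known scalar function that satisfies the conditions placed on $\psi$ in Assumption \ref{asu}(iii). The target is
\[
\bar\Delta:=\frac1{NT}\sum_{i,t}\E\Delta(w_{it},\beta_{it}).
\]
By the proof of Lemma \ref{lem:primitive}, this covers the probit effect $b_k(2\pi)^{-1/2}e^{-(x'b)^2/2}$ and the Poisson effect $b_ke^{x'b}$ under \eqref{eq:design}. It does not in general cover the logit effect, which has complex poles.

Every cell must now contribute, so we use six designs, each with $G=1$. Shift the discarding rule of Step 1 by $0$, $1$, and $2$ modulo $3$. For each shift, draw two labelings, coupled so that every cluster has a main label in exactly one of them. Each cell $s$ then has a main label in a non-random number $n_s\in\{1,2\}$ of the designs.

In each design and tile, apply Step 3 with $\theta(\phi)$ replaced by
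\begin{equation}\label{eq:ape}
\frac1{NT}\sum_{s\text{ main}}z_{j(s)}\Delta(w_s,\phi_s)/n_s .
\end{equation}
Let $\widehat\Delta$ be the sum of the results over tiles and designs.

\begin{theorem}\label{thm:ape}
There are $\kappa>0$ and tuning constants, depending only on $(A,B,R,r)$, such that $\widehat\Delta-\bar\Delta=O_\PP(1/\sqrt{NT})$ whenever Assumption \ref{asu} holds, $\Delta$ is as above, and $K\le\kappa m$.
\end{theorem}

\begin{proof}
Treat each design separately. Append $\Delta/n_s$ to $\psi_s$ as coordinate $K+1$ when defining $\chi_s$, $e_s$, $\bar\Psi$, and $\cZ_y$. The map $\cT_{\lambda,y}$ still uses the first $K$ coordinates. Then \eqref{eq:ape} becomes
\[
\frac m{2NT}\sum_i\{\bar\Psi(\phi)+\cZ_y(\phi)\}_{i,K+1}.
\]
After deletion, its coefficients are again affine in each cluster. They have degree at most $D+1$.

At $y=0$, this functional is $O(m^2/(NT))$ on $\cB$. At $\phi^\star$ it is linear in $z$, with $z$-expectation
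\[
(NT)^{-1}\sum_{s\text{ main}}\E\Delta(w_s,\beta_s)/n_s .
\]
The first part of the proof of Lemma \ref{lem:bias} shows that the tile estimates this quantity with bias $O(\rho^Dm^2/(NT))$. These quantities add up to $\bar\Delta$ over tiles and designs.

Bounds (a) and (b) in the proof of Lemma \ref{lem:stable} hold with the extra coordinate, after reducing $\kappa$ if necessary. Hence $\bar\Psi+\cZ_\zeta$ is $C$-Lipschitz for $\|\cdot\|$ on $\cB_D$. Using also \eqref{eq:shift}, the shift $h$ in Step 3 of that proof changes the functional by at most $Cm^{3/2}/(NT)$. The first part of the proof of Lemma \ref{lem:variance} then bounds the conditional variance in a tile by $Cm^2/(NT)^2$. There are $O(NT/m^2)$ conditionally independent tiles, and Chebyshev's inequality completes the proof.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
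\item Alon, N., R. Yuster, and U. Zwick (1995). Color-coding. \emph{Journal of the ACM} 42.
\item Bakirov, N. K. and G. J. Sz\'ekely (2006). Student's $t$-test for Gaussian scale mixtures. \emph{Journal of Mathematical Sciences} 139.
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Communications on Pure and Applied Mathematics} 14.
\item Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Bonhomme, S., K. Jochmans, W. K. Newey, and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\item Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys} 2.
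\item Cattaneo, M. D., M. Jansson, and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113.
\item Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82.
\item Einmahl, U. and D. Li (2008). Characterization of LIL behavior in Banach space. \emph{Transactions of the American Mathematical Society} 360.
\item Fern\'andez-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N,T$. \emph{Journal of Econometrics} 192.
\item Friedman, J., T. Hastie, and R. Tibshirani (2000). Additive logistic regression: A statistical view of boosting. \emph{Annals of Statistics} 28.
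\item Hahn, J. and W. K. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72.
\item Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business and Economic Statistics} 28.
\item Keane, M. and T. Neal (2020). Climate change and U.S. agriculture: Accounting for multidimensional slope heterogeneity in panel data. \emph{Quantitative Economics} 11.
\item Kline, P., R. Saggio, and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.
\item Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems} 31.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item Leng, X., J. Mao, and Y. Sun (2023). Debiased inference for dynamic nonlinear panels with multi-dimensional heterogeneities. arXiv:2305.03134.
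\item Lin, L., F. Su, W. Mou, P. Ding, and M. J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Lu, X. and L. Su (2023). Uniform inference in linear panel data models with two-dimensional heterogeneity. \emph{Journal of Econometrics} 235.
\item Ma, C., K. Wang, Y. Chi, and Y. Chen (2020). Implicit regularization in nonconvex statistical estimation. \emph{Foundations of Computational Mathematics} 20.
\item Mossel, E., R. O'Donnell, and K. Oleszkiewicz (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Annals of Mathematics} 171.
\item Nualart, D. and G. Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Annals of Probability} 33.
\item Peccati, G. and C. A. Tudor (2005). Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es} XXXVIII.
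\item Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods} 18.
\item Sterzinger, P. (2026). Proportional-limit asymptotics for Diaconis--Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.
\item Sur, P. and E. J. Cand\`es (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proceedings of the National Academy of Sciences} 116.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
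\item Yan, Z., Z. Zhang, M. Chen, J. Li, and I. Fern\'andez-Val (2026). Robust priors in nonlinear panel models with individual and time effects. arXiv:2604.03663.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability} 22.
\end{list}

\end{document}
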